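# An explicit viscosity extragradient rule for systems of variational inequalities constrained by continuous asymptotically pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone hierarchical variational inequality in a Hilbert space. Its constraints are a general system of variational inequalities, a pseudomonotone variational inequality and the fixed-point problem of a mapping $T$. A known strong convergence theorem for this problem requires $T$ to be asymptotically nonexpansive. Keeping its conditions on the other operators, we construct an explicit, strongly convergent rule for every continuous asymptotically pseudocontractive $T$ with known asymptotic constants, provided the constraints have a common solution. The rule needs no Lipschitz condition on $T$ or its iterates, no asymptotic regularity and no rate condition on the constants. We also prove that $\operatorname{Fix}(T)$ is convex, and that it is nonempty when $T$ is uniformly continuous and its domain is bounded, closed and convex.

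## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $T:C\to C$ is *asymptotically nonexpansive* [8] if there are numbers $0\le\theta_j\to0$ such that
$$\|T^ju-T^jv\|\le(1+\theta_j)\|u-v\|,\qquad u,v\in C,\ j\ge1.\tag{1}$$
We call $T$ *asymptotically pseudocontractive* if, for some $j_0\geq 1$ and $0\le\theta_j\to0$,
$$\langle T^ju-T^jv,u-v\rangle\le(1+\theta_j)\|u-v\|^2,\qquad u,v\in C,\ j\ge j_0.\tag{2}$$
This notion, with $j_0=1$, is due to Schu [15]. Clearly (1) implies (2).

The variational inequality problem (VIP) for an operator $A$ asks for $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. Its solution set is $\mathrm{VI}(C,A)$. Many methods for it descend from Korpelevich's extragradient method [10], including the line-search method of Reich et al. [14].

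Given $B_1,B_2:C\to H$ and $\rho_1,\rho_2>0$, the general system of variational inequalities (GSVI) asks for $(u^*,v^*)\in C\times C$ such that
$$\langle\rho_1B_1v^*+u^*-v^*,v-u^*\rangle\ge0,\qquad\langle\rho_2B_2u^*+v^*-u^*,v-v^*\rangle\ge0\qquad(v\in C).$$

**Lemma 1.1** ([7]). *Put $G=P_C(I-\rho_1B_1)P_C(I-\rho_2B_2)$. The solutions of the GSVI are the pairs $(u^*,P_C(I-\rho_2B_2)u^*)$ with $u^*\in\operatorname{Fix}(G)$.*

Cai, Shehu and Iyiola [5] approximated a point of $\operatorname{Fix}(T)\cap\operatorname{Fix}(G)$ under (1). The paper [1] added the VIP. It considers the hierarchical variational inequality (HVI) of finding
$$x^*\in\Omega:=\operatorname{Fix}(T)\cap\operatorname{Fix}(G)\cap\mathrm{VI}(C,A)\quad\text{with}\quad\langle(\rho F-f)x^*,p-x^*\rangle\ge0\quad(p\in\Omega),\tag{3}$$
where $f$ is a contraction and $F$ is Lipschitzian and strongly monotone.

**Algorithm 1.2** ([1]). Given $x_n$ and $s\in(0,1)$, solve
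$$w_n=(1-\sigma_n)x_n+\sigma_n[sGw_n+(1-s)T^nx_n].$$
Construct $C_n$ by the line search recalled in Step 3 of Algorithm 3.1 below, and put
$$x_{n+1}=P_C[\alpha_nf(x_n)+(I-\alpha_n\rho F)T^nP_{C_n}w_n].$$

Theorem 3.6 of [1] gives $x_n\to x^*$ when $T$ satisfies (1), $\theta_n/\alpha_n\to0$ and $T^nx_n-T^{n+1}x_n\to0$. Its remaining hypotheses are $\Omega\ne\emptyset$ and (H2)–(H5) below.

For the class (2), the closest results known to us assume that $T$ is *uniformly Lipschitzian*, that is, all its iterates share one Lipschitz constant [13, 15, 17, 18]. Under this assumption Zhou [18] proved that $\operatorname{Fix}(T)$ is convex and that $I-T$ is demiclosed at zero. He obtained fixed points on bounded sets by also assuming uniform asymptotic regularity.

We solve (3) for every continuous $T$ satisfying (2). The main observation is that $z$ is fixed by $T$ exactly when the resolvents $(2I-T^j)^{-1}z$ converge to $z$. Its proof uses the commutation of $T$ with $T^j$ in place of equicontinuity. Our rule approximates one such resolvent per iteration and accepts it only if the displacement exceeds a self-adjusting threshold.

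Section 2 collects the tools. Section 3 presents the rule and its analysis. Section 4 gives examples, which also show that the hypotheses on $T$ cannot be dropped.

## 2. Preliminaries

An operator $\Psi$ is called

- (a) *monotone* if $\langle\Psi u-\Psi v,u-v\rangle\ge0$;
- (b) *$\eta$-strongly monotone* if $\langle\Psi u-\Psi v,u-v\rangle\ge\eta\|u-v\|^2$, where $\eta>0$;
- (c) *$\beta$-inverse-strongly monotone* if $\langle\Psi u-\Psi v,u-v\rangle\ge\beta\|\Psi u-\Psi v\|^2$, where $\beta>0$;
- (d) *pseudomonotone* if $\langle\Psi u,v-u\rangle\ge0$ implies $\langle\Psi v,v-u\rangle\ge0$;
- (e) *demiclosed at zero* if $u_k\rightharpoonup u$ and $\Psi u_k\to0$ imply $\Psi u=0$.

We use the standard properties of metric projections freely. We also use that a uniformly continuous mapping on a bounded convex set is bounded. The first four lemmas are known.

**Lemma 2.1** (see [1, Lemmas 2.2 and 2.7]). *Let $B_1,B_2$ be $\alpha$- and $\beta$-inverse-strongly monotone, $\rho_1\in(0,2\alpha)$ and $\rho_2\in(0,2\beta)$. Then $G$ is nonexpansive. Hence $\operatorname{Fix}(G)$ is closed and convex, and $I-G$ is demiclosed at zero.*

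**Lemma 2.2** (Minty's lemma; see [1, Lemma 2.3]). *If $A$ is pseudomonotone and continuous on $C$, then*
$$\mathrm{VI}(C,A)=\{u\in C:\langle Av,v-u\rangle\ge0\text{ for all }v\in C\}.$$
*In particular, this set is closed and convex.*

**Lemma 2.3** ([9, Chapter III]). *Let $K$ be a nonempty closed convex subset of a Hilbert space, and let $\Psi$ be continuous and monotone on $K$. Then $\mathrm{VI}(K,\Psi)$ is nonempty if $K$ is bounded, and is a singleton if $\Psi$ is strongly monotone.*

If $S:K\to K$, testing with $v=Su$ shows that $\mathrm{VI}(K,I-S)=\operatorname{Fix}(S)$. Thus Lemma 2.3 also produces fixed points.

**Lemma 2.4** ([16]). *Let $F:C\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Let $0<\rho<2\eta/\kappa^2$ and $\zeta=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$. Then $I-t\rho F$ is $(1-t\zeta)$-Lipschitzian for $t\in(0,1]$.*

Enlarging $j_0$ and the numbers $\theta_j$, we always assume in (2) that $0<\theta_j\le\frac14$ for $j\ge j_0$.

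**Lemma 2.5.** *Let $T:C\to C$ be continuous and satisfy (2), and let $j\ge j_0$. For each $x\in C$ there is exactly one $J_jx\in C$ with $2J_jx=x+T^jJ_jx$. Put $Q_j=I-J_j$. For all $x,y\in C$,*
$$\|y-J_jx\|\le\tfrac43\|2y-x-T^jy\|,\tag{4}$$
$$\|J_jx-J_jy\|^2+\|Q_jx-Q_jy\|^2\le(1+4\theta_j)\|x-y\|^2,\tag{5}$$
$$\|Q_jx-Q_jy\|^2\le\langle Q_jx-Q_jy,x-y\rangle+2\theta_j\|x-y\|^2.\tag{6}$$
*In particular, $Q_j$ is $\sqrt2$-Lipschitzian and $\|Q_jx\|\le\frac43\|x-T^jx\|$.*

*Proof.* The mapping $y\mapsto2y-x-T^jy$ is continuous and $\frac34$-strongly monotone. Lemma 2.3, applied to the self-mapping $y\mapsto\frac12(x+T^jy)$, gives its unique zero. Strong monotonicity gives (4).

Since $Q_j=(I-T^j)J_j$, inequality (2) yields
$$\|x-y\|^2\ge(1-2\theta_j)\|J_jx-J_jy\|^2+\|Q_jx-Q_jy\|^2.$$
Hence $\|J_jx-J_jy\|^2\le2\|x-y\|^2$, and (5) follows. Substituting $J_j=I-Q_j$ in (5) gives (6). ∎

## 3. Main Results

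The following hypotheses hold throughout this section.

- **(H1)** $T:C\to C$ is continuous and satisfies (2), with given $j_0$ and $\theta_j\in(0,\frac14]$, $\theta_j\to0$.
- **(H2)** $A:H\to H$ is pseudomonotone, continuous at each point of $C$, and uniformly continuous on $C$. Moreover, $\|Az\|\le\liminf_k\|Av_k\|$ whenever $v_k\in C$ and $v_k\rightharpoonup z$.
- **(H3)** $B_1,B_2,\rho_1,\rho_2$ are as in Lemma 2.1.
- **(H4)** $F,\rho,\zeta$ are as in Lemma 2.4, and $f:C\to H$ is $\delta$-Lipschitzian with $\delta<\zeta$.
- **(H5)** $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also $\sigma_n\in[0,1]$ and $0<\liminf\sigma_n\le\limsup\sigma_n<1$.

Condition (H2) spells out the hypothesis on $A$ as it is used in [1, Lemma 3.4], whose proof evaluates $A$ at points near $C$.

Put $\Phi=\rho F-f$ and $\gamma=\zeta-\delta$. By Lemma 2.4, $I-\Phi$ is $(1-\gamma)$-Lipschitzian, so $\Phi$ is $\gamma$-strongly monotone.

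Let $m_n=j_0+\nu(n)$, where $2^{\nu(n)}$ is the largest power of $2$ dividing $n$. Each $j\ge j_0$ occurs among any $2^{j-j_0+1}$ consecutive terms of $\{m_n\}$. This is an admissible control in the sense of Browder [3].

**Algorithm 3.1.** *Initialization:* Choose $\mu>0$, $\ell\in(0,1)$, $\lambda\in(0,1/\mu)$ and $x_1\in C$. Put $R_1=\|x_1\|+1$.

*Iterative steps:* For $n=1,2,\dots$ proceed as follows.

*Step 1.* With $j=m_n$, find $\bar x_n\in C$ such that $\|\bar x_n-J_jx_n\|\le\theta_j$, for instance by Lemma 3.2. Put
$$u_n=\begin{cases}\bar x_n&\text{if }\|x_n-\bar x_n\|\ge6R_n\sqrt{\theta_j},\\ x_n&\text{otherwise.}\end{cases}$$

*Step 2.* Put $w_n=(1-\sigma_n)u_n+\sigma_nGu_n$, $y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n$.

*Step 3.* Let $\tau_n$ be the largest $\tau\in\{1,\ell,\ell^2,\dots\}$ with
$$\langle Aw_n-A(w_n-\tau r_n),r_n\rangle\le\tfrac\mu2\|r_n\|^2.$$
Put $t_n=w_n-\tau_nr_n$ and $C_n=\{u\in C:h_n(u)\le0\}$, where
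$$h_n(u)=\langle At_n,u-w_n\rangle+\frac{\tau_n}{2\lambda}\|r_n\|^2.$$

*Step 4.* Put $z_n=P_{C_n}w_n$ and
$$x_{n+1}=P_C[\alpha_nf(x_n)+(I-\alpha_n\rho F)z_n],$$
$$\Delta_n=\big(\|x_n-u_n\|^2+\|u_n-Gu_n\|^2+\|w_n-z_n\|^2\big)^{1/2}.$$

*Step 5.* Put
$$R_{n+1}=\max\Big\{R_n,\ \|x_{n+1}\|+1,\ \frac{\sum_{i\le n}\Delta_i^2}{1+\sum_{i\le n}\alpha_i}\Big\}.$$

Step 3 comes from [1, 14]. Step 4 combines the viscosity method [12] with hybrid steepest descent [16], as in [1]. We first show that Step 1 takes finitely many evaluations of $T$, using an adaptive version of an iteration of Bruck [4].

**Lemma 3.2.** *Fix $x\in C$ and $j\ge j_0$. Put $g(y)=2y-x-T^jy$, $\epsilon=\theta_j^2/2$, $\xi_1=x$ and*
$$s_k=\frac{\epsilon}{\max\{1,\|g(\xi_k)\|^2\}},\qquad\xi_{k+1}=\xi_k-s_kg(\xi_k).$$
*Then $\xi_k\in C$ for all $k$. The test $2\|g(x)\|^2\prod_{i<k}(1-s_i)\le\epsilon$ is met for some $k$, and for that $k$ we have $\|\xi_k-J_jx\|\le\theta_j$.*

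*Proof.* Inductively, $\xi_{k+1}=(1-2s_k)\xi_k+s_kx+s_kT^j\xi_k\in C$. For $v\in C$,
$$2\langle g(\xi_k),\xi_k-v\rangle\ge\tfrac32\|\xi_k-v\|^2-2\|g(v)\|\|\xi_k-v\|\ge\|\xi_k-v\|^2-2\|g(v)\|^2.$$
As $s_k\|g(\xi_k)\|^2\le\epsilon$, we get
$$\|\xi_{k+1}-v\|^2\le(1-s_k)\|\xi_k-v\|^2+s_k(2\|g(v)\|^2+\epsilon).\tag{7}$$
Taking $v=J_jx$ and using (4) gives
$$\|\xi_k-J_jx\|^2\le\epsilon+2\|g(x)\|^2\prod_{i<k}(1-s_i).$$
It remains to show that $\sum s_k=\infty$.

Suppose $\sum s_k<\infty$. Let $\xi\in C$ be a weak cluster point of the bounded sequence $\{\xi_k\}$. By (7), $L=\lim\|\xi_k-\xi\|$ exists. Since $g$ is continuous at $\xi$, there are $t\in(0,1)$ and $M$ such that all the points $v_m=\xi+t(\xi_m-\xi)$ satisfy $2\|g(v_m)\|^2+\epsilon\le M$.

Sum (7) with $v=v_m$ from $m$ onward, and pass to the limit along a subsequence converging weakly to $\xi$. This gives
$$L^2+\|\xi-v_m\|^2\le(1-t)^2\|\xi_m-\xi\|^2+M\sum_{i\ge m}s_i.$$
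Letting $m\to\infty$ yields $L=0$. Then $g(\xi_k)\to g(\xi)$, so $s_k\not\to0$, a contradiction. ∎

The next lemma takes the place of the uniform Lipschitz condition.

**Lemma 3.3.** *Let $j_0\le j_k\to\infty$. Let $\mathcal B$ be the set of constant sequences in $C$. If $T$ is uniformly continuous on bounded sets, $\mathcal B$ may instead be the set of all bounded sequences in $C$. Put*
$$\mathcal Z=\{(a_k)\in\mathcal B:Q_{j_k}a_k\to0\}.$$

*(a) $\mathcal Z$ is convex, and $(Ta_k)\in\mathcal Z$ whenever $(a_k)\in\mathcal Z$.*

*(b) If $(a_k),(b_k)\in\mathcal Z$, then $\limsup_k\big(\langle Ta_k-Tb_k,a_k-b_k\rangle-\|a_k-b_k\|^2\big)\le0$.*

*(c) If $(b_k)\in\mathcal Z$ and $Q_{j_k+1}b_k\to0$, then $Tb_k-b_k\to0$.*

*Proof.* In either case $\mathcal B$ is convex and stable under $T$. Also $Ta_k'-Ta_k\to0$ whenever $(a_k)\in\mathcal B$, $a_k'\in C$ and $a_k'-a_k\to0$.

(a) Let $(a_k),(b_k)\in\mathcal Z$, $t\in[0,1]$ and $c_k=ta_k+(1-t)b_k$. The sequence $q_k=Q_{j_k}c_k$ is bounded by (5). By (6),
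$$\|q_k\|^2\le\langle q_k,c_k-a_k\rangle+o(1),\qquad\|q_k\|^2\le\langle q_k,c_k-b_k\rangle+o(1).$$
Adding these with weights $t$ and $1-t$ gives $q_k\to0$. So $\mathcal Z$ is convex.

Put $a_k'=J_{j_k}a_k$. Both $a_k'-a_k=-Q_{j_k}a_k$ and $T^{j_k}a_k'-a_k=-2Q_{j_k}a_k$ tend to zero. Applying $T$ once, we obtain
$$Ta_k'-Ta_k\to0,\qquad T^{j_k+1}a_k'-Ta_k\to0.\tag{8}$$
Since $T^{j_k+1}a_k'=T^{j_k}(Ta_k')$, inequality (4) with $x=Ta_k$ and $y=Ta_k'$ shows that $Ta_k'-J_{j_k}Ta_k\to0$. Hence $Q_{j_k}Ta_k\to0$.

(b) Apply (2) with exponent $j_k+1$ to $J_{j_k}a_k$ and $J_{j_k}b_k$, and use (8) for both sequences.

(c) Put $b_k''=J_{j_k+1}b_k$. Then $b_k''-b_k\to0$ and $T^{j_k+1}b_k''-b_k\to0$. For any $(a_k)\in\mathcal Z$, apply (2) with exponent $j_k+1$ to $a_k'$ and $b_k''$. By (8),
$$\langle Ta_k-b_k,a_k-b_k\rangle\le\|a_k-b_k\|^2+o(1),$$
that is, $\limsup_k\langle Ta_k-a_k,a_k-b_k\rangle\le0$.

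We now use Minty's device. Put $d_k=Tb_k-b_k$. By (a) we may take $a_k=b_k+td_k$ with $0<t<1$. Then $Ta_k-a_k=(1-t)d_k+Ta_k-Tb_k$, so
$$(1-t)\limsup_k\|d_k\|^2\le\sup_k\|d_k\|\,\|T(b_k+td_k)-Tb_k\|.$$
For either choice of $\mathcal B$, the right side tends to $0$ as $t\downarrow0$. ∎

**Proposition 3.4.**

*(a) $\operatorname{Fix}(T)=\{z\in C:Q_jz\to0\}$, and this set is closed and convex.*

*(b) If $v_k\in C$, $v_k\rightharpoonup z$ and $\lim_j\limsup_k\|Q_jv_k\|=0$, then $Tz=z$.*

*(c) If $T$ is uniformly continuous on bounded sets, then $I-T$ is demiclosed at zero. If in addition $C$ is bounded, then $\operatorname{Fix}(T)\ne\emptyset$.*

*Proof.* (a) If $Tz=z$, then $Q_jz=0$ for all $j\ge j_0$. The converse and convexity follow from Lemma 3.3(c) and (a), with constant sequences and $j_k=j_0+k$. Closedness follows from continuity.

(b) Put $\omega_j=\limsup_k\|Q_jv_k\|$ and $D=\sup_k\|v_k-z\|$. By (6),
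$$\|Q_jz-Q_jv_k\|^2\le\langle Q_jz,z-v_k\rangle+D\|Q_jv_k\|+2\theta_jD^2.$$
Letting $k\to\infty$ gives $\|Q_jz\|\le\omega_j+(D\omega_j+2\theta_jD^2)^{1/2}$. The right side tends to $0$, so (a) applies.

(c) Let $v_k\rightharpoonup z$ and $v_k-Tv_k\to0$. Uniform continuity and induction give $v_k-T^jv_k\to0$ for each fixed $j$. Thus $Q_jv_k\to0$ for each $j\ge j_0$, and (b) gives $Tz=z$.

Now let $C$ be bounded. Form $\mathcal Z$ from all sequences in $C$, with $j_k=j_0+k$. Fix $u\in C$. Since $(1-2\theta_j)(1+\theta_j)<1$, Lemma 2.3 gives $a_k\in C$ with
$$a_k=2\theta_{j_k}u+(1-2\theta_{j_k})T^{j_k}a_k.$$
Then $a_k-T^{j_k}a_k\to0$, so $\mathcal Z\ne\emptyset$.

Let $\widetilde Z$ be the image of $\mathcal Z$ in the Hilbert ultrapower of $H$ along a free ultrafilter on $\mathbb N$. It is nonempty, bounded and convex. By Lemma 3.3(a), $\widetilde T[(a_k)]=[(Ta_k)]$ defines a uniformly continuous self-mapping of $\widetilde Z$. By Lemma 3.3(b), $I-\widetilde T$ is monotone.

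The continuous extension of $\widetilde T$ to the closure of $\widetilde Z$ therefore has a fixed point, by Lemma 2.3. It follows that $\inf_{x\in C}\|x-Tx\|=0$. Weak compactness and demiclosedness now give a fixed point of $T$. ∎

In the next two lemmas, $u_n\in C$ is arbitrary and the other quantities are defined by Steps 2–4. The first follows the arguments of [1, Lemmas 3.2–3.5].

**Lemma 3.5.**

*(a) The line search terminates, $C_n\ne\emptyset$, and $\mathrm{VI}(C,A)\subset C_n$.*

*(b) If $n_k\to\infty$, $\{x_{n_k}\}$ is bounded and $\Delta_{n_k}\to0$, then $x_{n_k+1}-x_{n_k}\to0$. If also $x_{n_k}\rightharpoonup z$, then $z\in\operatorname{Fix}(G)\cap\mathrm{VI}(C,A)$.*

*Proof.* (a) If $r_n=0$, then $\tau=1$ is accepted. Otherwise termination follows from continuity. The projection inequality gives $\lambda\langle Aw_n,r_n\rangle\ge\|r_n\|^2$. Hence
$$\langle At_n,r_n\rangle\ge\Big(\frac1\lambda-\frac\mu2\Big)\|r_n\|^2\ge\frac{\|r_n\|^2}{2\lambda},$$
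so $t_n\in C_n$. For $p\in\mathrm{VI}(C,A)$, Lemma 2.2 gives $h_n(p)=h_n(t_n)+\langle At_n,p-t_n\rangle\le0$.

(b) All limits are taken along $n=n_k$. The points $u_n,w_n,z_n$ differ from $x_n$ by null sequences, and $\|x_{n+1}-z_n\|\le\alpha_n\|f(x_n)-\rho Fz_n\|\to0$. This proves the first assertion. If $x_n\rightharpoonup z$, Lemma 2.1 gives $Gz=z$.

The sequences $Aw_n$, $r_n$ and $At_n$ are bounded. Since $h_n(z_n)\le0$,
$$\tau_n\|r_n\|^2\le2\lambda\|At_n\|\|w_n-z_n\|\to0.$$
Suppose $\|r_n\|\ge\epsilon>0$ along a further subsequence. Then $\tau_n\to0$, and the rejection of $\tau_n/\ell$ gives $\|Aw_n-A(w_n-\tau_nr_n/\ell)\|>\mu\epsilon/2$. This contradicts uniform continuity. Thus $r_n\to0$.

Fix $y\in C$. From $\lambda\langle Aw_n,y-y_n\rangle\ge\langle r_n,y-y_n\rangle$ we get
$$\epsilon_n:=\max\{0,\langle Aw_n,w_n-y\rangle\}\to0.$$
If $Az=0$, then $z\in\mathrm{VI}(C,A)$. Otherwise $\liminf\|Aw_n\|>0$ by (H2). The points $y_n'=y+\epsilon_nAw_n/\|Aw_n\|^2$ then tend to $y$ and satisfy $\langle Aw_n,y_n'-w_n\rangle\ge0$. Pseudomonotonicity gives $\langle Ay_n',y_n'-w_n\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. Lemma 2.2 completes the proof. ∎

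Call a sequence of indices $n_k\to\infty$ *quiet* if $\Delta_{n_k-i}\to0$ for every fixed integer $i\ge0$. If $\{x_n\}$ is bounded and $\{n_k\}$ is quiet, Lemma 3.5(b) gives
$$x_{n_k-i}-x_{n_k}\to0\qquad\text{for every fixed }i\ge-1.\tag{9}$$

The choice of indices in the next proof is a variant of Maingé's technique [11].

**Lemma 3.6.** *Let $p\in\Omega$ and $\Gamma_n=\|x_n-p\|^2$. Suppose that, for all large $n$,*
$$\|u_n-p\|^2\le\Gamma_n-\tfrac12\|x_n-u_n\|^2+\varepsilon_n(1+\Gamma_n),\qquad0\le\varepsilon_n=o(\alpha_n).\tag{10}$$

*(a) The sequences $\{x_n\}$ and $\big\{\sum_{i\le n}\Delta_i^2/(1+\sum_{i\le n}\alpha_i)\big\}$ are bounded.*

*(b) If $\langle\Phi p,z-p\rangle\ge0$ for every weak limit $z$ of $\{x_n\}$ along a quiet sequence, then $x_n\to p$.*

*Proof.* Since $Gp=p$ and $p\in C_n$,
$$\|z_n-p\|^2\le\|u_n-p\|^2-\sigma_n(1-\sigma_n)\|u_n-Gu_n\|^2-\|w_n-z_n\|^2.$$
Put $b_n=\alpha_n\delta\|x_n-p\|+(1-\alpha_n\zeta)\|z_n-p\|$. Firm nonexpansiveness of $P_C$ and Lemma 2.4 give
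$$\Gamma_{n+1}\le b_n\sqrt{\Gamma_{n+1}}-\alpha_n\langle\Phi p,x_{n+1}-p\rangle.$$
Hence $\Gamma_{n+1}\le b_n^2-2\alpha_n\langle\Phi p,x_{n+1}-p\rangle$. By convexity, $b_n^2\le\alpha_n\delta\Gamma_n+(1-\alpha_n\zeta)\|z_n-p\|^2$. Using (10) and (H5), we find $c>0$ such that, for large $n$,
$$\Gamma_{n+1}\le(1-\gamma\alpha_n)\Gamma_n-c\Delta_n^2+\varepsilon_n(1+\Gamma_n)-2\alpha_n\langle\Phi p,x_{n+1}-p\rangle.\tag{11}$$

(a) For large $n$ we have $\varepsilon_n\le\gamma\alpha_n/2$. If also $\Gamma_{n+1}\ge\Gamma_n$, then (11) yields
$$\Gamma_{n+1}\le1+4\gamma^{-1}\|\Phi p\|\sqrt{\Gamma_{n+1}}.$$
So $\{\Gamma_n\}$ is bounded. Consequently, for some $M$ and all large $n$,
$$c\Delta_n^2\le\Gamma_n-\Gamma_{n+1}+M\alpha_n.\tag{12}$$
Summation proves (a).

(b) Let $\Gamma=\limsup\Gamma_n$. We claim that, for each $\epsilon>0$, infinitely many $n$ satisfy both
$$\Gamma_{n+1}>\Gamma-\epsilon\quad\text{and}\quad\Gamma_{n+1}>\Gamma_n-\epsilon\alpha_n.$$
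Otherwise there is $N$ such that, for $n\ge N$, the first inequality implies $\Gamma_n\ge\Gamma_{n+1}+\epsilon\alpha_n$. Backward induction from any $m>N$ with $\Gamma_m>\Gamma-\epsilon$ then gives $\Gamma_N\ge\epsilon\sum_{i=N}^{m-1}\alpha_i$. This is impossible for large $m$.

Thus there are $n_k\to\infty$ with
$$\Gamma_{n_k+1}\to\Gamma,\qquad\liminf_k\frac{\Gamma_{n_k+1}-\Gamma_{n_k}}{\alpha_{n_k}}\ge0.$$
For fixed $i$, (12) gives
$$c\sum_{l=n_k-i}^{n_k}\Delta_l^2\le\Gamma_{n_k-i}-\Gamma_{n_k+1}+o(1).$$
The upper limit of the right side is at most $0$, so $\{n_k\}$ is quiet.

Pass to a subsequence with $x_{n_k}\rightharpoonup z$. By (9), $\Gamma_{n_k}\to\Gamma$ and $x_{n_k+1}\rightharpoonup z$. Dividing (11) by $\alpha_{n_k}$ and passing to the limit gives $\gamma\Gamma\le-2\langle\Phi p,z-p\rangle\le0$. ∎

**Theorem 3.7.** *Assume (H1)–(H5), and let $\{x_n\}$ and $\{R_n\}$ be generated by Algorithm 3.1. Then $\Omega\ne\emptyset$ if and only if $\{R_n\}$ is bounded. In that case $\{x_n\}$ converges strongly to the unique solution $x^*$ of the HVI (3).*

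*Proof.* By Lemmas 2.1 and 2.2 and Proposition 3.4(a), $\Omega$ is closed and convex. If it is nonempty, (3) has a unique solution by Lemma 2.3. The rest of the proof has four steps.

**Step 1.** *If $p\in\operatorname{Fix}(T)$ and $\|p\|\le R_n$, then*
$$\|u_n-p\|^2\le\|x_n-p\|^2-\tfrac12\|x_n-u_n\|^2.\tag{13}$$

Put $j=m_n$ and $D=\|x_n-p\|$. Since $J_jp=p$, inequality (5) and the triangle inequality in $H\times H$ give
$$\|\bar x_n-p\|^2+\|x_n-\bar x_n\|^2\le\big(\sqrt{1+4\theta_j}\,D+\sqrt2\,\theta_j\big)^2\le D^2+4\theta_j(1+D)^2.\tag{14}$$
As $1+D\le2R_n$, the last term is at most $16\theta_jR_n^2$. If $\bar x_n$ is accepted, this is at most $\frac12\|x_n-\bar x_n\|^2$, and (13) follows. If it is rejected, (13) is trivial.

**Step 2.** *If $\Omega\ne\emptyset$, then $\{R_n\}$ is bounded.*

Fix $p\in\Omega$. If $R_n<\|p\|$ for all $n$, there is nothing to prove. Otherwise (13) holds for all large $n$, because $\{R_n\}$ is nondecreasing. Lemma 3.6(a), with $\varepsilon_n=0$, then bounds both quantities that can increase $R_n$.

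From now on we assume only that $R=\lim R_n<\infty$. Then $\|x_n\|\le R-1$ for all $n$.

**Step 3.** *Quiet sequences exist, and every weak limit of $\{x_n\}$ along one of them lies in $\Omega$.*

Since $\alpha_n\to0$,
$$\sum_{i\le n}\Delta_i^2\le R\Big(1+\sum_{i\le n}\alpha_i\Big)=o(n).$$
So $\liminf_n\sum_{i=n-k}^n\Delta_i^2=0$ for each $k$. A diagonal choice gives a quiet sequence.

Let $\{n_k\}$ be quiet and $x_{n_k}\rightharpoonup z$. By Lemma 3.5(b), $z\in\operatorname{Fix}(G)\cap\mathrm{VI}(C,A)$. Whether or not $\bar x_n$ is accepted,
$$\|Q_{m_n}x_n\|\le\|x_n-\bar x_n\|+\theta_{m_n}\le\Delta_n+7R\sqrt{\theta_{m_n}}.\tag{15}$$
Fix $j\ge j_0$. For large $k$ there is $i_k$ with $0\le i_k<2^{j-j_0+1}$ and $m_{n_k-i_k}=j$. Apply (15) at $n_k-i_k$. By (9) and the Lipschitz continuity of $Q_j$,
$$\limsup_k\|Q_jx_{n_k}\|\le7R\sqrt{\theta_j}.$$
Proposition 3.4(b) gives $Tz=z$. Thus $z\in\Omega$. Since $\{x_n\}$ is bounded, such a $z$ exists, so $\Omega\ne\emptyset$.

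**Step 4.** *$x_n\to x^*$.*

Put $K=\{p\in\Omega:\|p\|\le R-\frac12\}$. This set is closed and convex. By Step 3 it is nonempty and contains every weak limit along a quiet sequence.

Let $p$ be the unique point of $\mathrm{VI}(K,\Phi)$. For large $n$ we have $\|p\|\le R_n$, so (13) holds. Lemma 3.6(b) gives $x_n\to p$, and hence $\|p\|\le R-1$.

For any $q\in\Omega$, the point $p+t(q-p)$ therefore lies in $K$ for small $t>0$. It follows that $\langle\Phi p,q-p\rangle\ge0$. Thus $p=x^*$. ∎

If $T$ is uniformly continuous on bounded sets and the rate condition of [1] holds, the acceptance test is unnecessary.

**Theorem 3.8.** *Assume (H1)–(H5), $\Omega\ne\emptyset$ and $\theta_n/\alpha_n\to0$. Let $T$ be uniformly continuous on bounded sets. Start from $x_{j_0}\in C$. For $n\ge j_0$, choose $u_n\in C$ with $\|u_n-J_nx_n\|\le\theta_n$, and perform Steps 2–4 of Algorithm 3.1. Then $x_n\to x^*$.*

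*Proof.* The computation (14) gives (10) with $p=x^*$ and $\varepsilon_n=8\theta_n$. So $\{x_n\}$ is bounded.

Let $\{n_k\}$ be quiet and $x_{n_k}\rightharpoonup z$. From $\|Q_nx_n\|\le\Delta_n+\theta_n$, (9) and Lemma 2.5, we get $Q_{n_k-1}x_{n_k}\to0$ and $Q_{n_k}x_{n_k}\to0$. Lemma 3.3(c) gives $x_{n_k}-Tx_{n_k}\to0$. Hence $z\in\Omega$ by Proposition 3.4(c) and Lemma 3.5(b). Now apply Lemma 3.6(b). ∎

**Remark 3.9.** Our results relate to earlier work as follows.

(i) Theorem 3.7 solves the problem of [1, Theorem 3.6] with (1) weakened to continuity and (2). It needs neither $T^nx_n-T^{n+1}x_n\to0$ nor $\theta_n/\alpha_n\to0$. The rule differs from Algorithm 1.2. It solves no equation exactly and uses powers of order at most $j_0+\log_2n$, but it takes $j_0$ and the bounds $\theta_j$ as input.

(ii) For the class (2), Theorem 3.7 dispenses with the uniform Lipschitz condition of [13, 15, 17, 18]. Proposition 3.4 replaces that condition by continuity in Zhou's convexity theorem, and by uniform continuity on bounded sets in his demiclosedness and existence theorems. It also removes asymptotic regularity from the latter, and so contains the Hilbert space case of the Goebel–Kirk theorem [8]. We do not treat the additive errors in (2) that are allowed in [13].

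(iii) The frameworks of [2, 6] concern quasi-nonexpansive operators, and [2] avoids demiclosedness by accumulating half-spaces. Here $T$ and its resolvents need not be quasi-nonexpansive, and no half-spaces are stored.

## 4. Examples

Write $t^+=\max\{t,0\}$, and let $\{e_i\}$ be the standard basis of $\ell^2$.

**Example 4.1.** Let $C=\{v\in\ell^2:|v_i|\le1\text{ for all }i\}$ and $\theta_j=1/(4\log(j+2))$. Define $Tv=(\psi_i(v_i))_i$, where $\psi_i(t)=t$ for $i\le3$, $\psi_4(t)=-t$, and for $i\ge5$
$$\psi_i(t)=\begin{cases}\min\{1,\ i(-t-\frac12)^+\},&-1\le t\le0,\\[2pt](t-\frac1i)^++\theta_i\,(t-1+\frac1{2i})^+,&0\le t\le1.\end{cases}$$
Each $\psi_i$ is a continuous self-mapping of $[-1,1]$ that vanishes at $0$ and is $2$-Lipschitzian on $[-\frac12,1]$. On a small neighbourhood of any point of $C$, all coordinates outside a fixed finite set lie in $[-\frac12,1]$. Hence $T$ maps $C$ continuously into itself.

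Let $i\ge5$. On $[0,1]$ we have $\psi_i\le1-\frac1{2i}$, and so
$$\psi_i^j(t)=\Big(\psi_i(t)-\frac{j-1}i\Big)^+.$$
This function vanishes if $j>i$. If $j\le i$, it is nondecreasing with largest slope $1+\theta_i\le1+\theta_j$, attained near $t=1$. On $[-1,0]$, $\psi_i^j$ is nonincreasing. Thus $(1+\theta_j)t-\psi_i^j(t)$ is nondecreasing on $[-1,1]$, as it also is for $i\le4$. Summing over the coordinates gives (2) with $j_0=1$.

The slopes near $t=1$ show that no $I-T^j$ is monotone. Moreover,
$$\big\|T^j\big(-(\tfrac12+\tfrac1i)e_i\big)-T^j\big(-\tfrac12e_i\big)\big\|\ge1-\frac{j-1}i\qquad(i\ge5).$$
So no iterate of $T$ is uniformly continuous on the unit ball, and the theorems of [1, 5, 13, 15, 17, 18] do not apply.

Now take
$$Av=\frac{v_1}{1+v_2^2}\,e_1,\qquad B_1v=B_2v=v_2e_2,\qquad F=I,\qquad f(v)=\tfrac12v+\tfrac14e_3,$$
with $\rho_1=\rho_2=\sigma_n=\frac12$, $\rho=1$ and $\alpha_n=1/n$. The operator $A$ is a positive function times a monotone operator, hence pseudomonotone. It is Lipschitzian on $C$ and depends continuously on two coordinates, so (H2) holds.

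Here $\Omega=\{te_3:|t|\le1\}$. Theorem 3.7 gives $x_n\to\frac12e_3$, although $\theta_n/\alpha_n\to\infty$.

**Example 4.2.** Theorem 3.7 also covers mappings for which demiclosedness fails. On the closed ball of radius $2$ in $\ell^2$, put $a_k=e_1+e_k$ and
$$Tv=\sum_{k\ge2}(1-k\|v-a_k\|)^+\Big(1-\frac1k\Big)a_k.$$
The balls $B(a_k,1/k)$ are uniformly separated, so $T$ is continuous. Its range misses all these balls, so $T^2=0$ and (2) holds with $j_0=2$.

However, $a_k-Ta_k\to0$, $a_k\rightharpoonup e_1$ and $Te_1=0$. Thus, when $j_0>1$ is allowed, continuity alone does not give the demiclosedness in Proposition 3.4(c).

**Example 4.3.** Neither continuity nor $\theta_j\to0$ can be omitted from (H1). Take $A=B_1=B_2=0$ and $\rho F=I$.

On $C=[0,1]$, let $Tt=t$ for $t<1$ and $T1=0$. Then $T^j=T$ satisfies (2), but $\Omega=[0,1)$. For $f\equiv1$, problem (3) has no solution.

On $C=\mathbb R^2$, let $T(s,t)=(s,\epsilon|s|)$ with $\epsilon>0$. Then $T^j=T$ satisfies the inequality in (2) with the arbitrarily small constant $\theta_j=\sqrt{1+\epsilon^2}-1$. Take $f\equiv(0,1)$. This point lies in the convex hull of $\Omega$, so any solution of (3) would equal $(0,1)$, which is not in $\Omega$. Again (3) has no solution.
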